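# Learning the whole Pareto frontier between targeting and estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program that randomizes a scarce service must trade the precision of its evaluation against goals such as targeting, budget and fairness. Wilder and Welle [2025] showed how to learn one point of this Pareto frontier from unlabeled data. With $J$ constraints and error $\epsilon$, their sample size grows as $J^3/\epsilon^2$ and depends on bounds for the dual variables and the variance model. We prove that the minimax sample complexity of learning the *entire* frontier with confidence $1-\delta$ is
$$\Theta\left(\frac{\log(1+J\epsilon^2)}{\epsilon^4}+\frac{\log(1/\delta)}{\epsilon^2}\right),$$
with universal constants. This is at most linear in $J$. It requires no dual bound, Slater condition or small ball condition. Every learned policy meets its constraints within $\epsilon$ and has variance no larger than the population optimum. We also give matching bounds for menus of any finite size, and a combinatorial characterization for every two-sided family of linear constraints that includes the budget.

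## 1 Introduction

Agencies that allocate scarce services want to reach people in need, and they also want to know whether the services work. The second goal calls for randomization, which the first discourages. Wilder and Welle [2025] express the compromise as an optimization problem. They choose treatment probabilities to minimize the variance of the estimated average treatment effect, subject to $J$ constraints on quantities such as targeting utility, spending and parity. Varying the constraint levels traces out a Pareto frontier from which a policymaker can choose.

Their main theorem (their Proposition 3) concerns one vector of constraint levels, fixed in advance. Suppose the sample dual variables are bounded by $d$ and the variance proxies are at least $a_{\min}$. Then
$$n=O\left(\frac{J^3d^2}{\epsilon^2a_{\min}^2}\log\frac{Jd}{\epsilon\delta}\right)\tag{1}$$
samples give a policy within $\epsilon$ of feasibility and optimality. However, a frontier is useful because the levels are *not* fixed in advance. It may be consulted repeatedly, by people with information that the analyst lacks. We therefore ask how much data is needed for all of its points to be correct at once.

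We answer this question up to universal constants. The sample complexity is of order $J/\epsilon^2$ until $J$ reaches $1/\epsilon^2$, and it grows only logarithmically in $J$ afterwards. Our guarantee strengthens (1) in four ways: it covers all constraint levels simultaneously, has no loss in the objective, removes $d$ and $a_{\min}$, and has the optimal dependence on $J$. A single point costs only order $\log J/\epsilon^2$, so the frontier can be exponentially more expensive in $J$ than any one of its points.

After reviewing related work, we describe the algorithm and state the guarantees. We then work out their consequences for several families of constraints. Proofs are in the appendix.

## 2 Related work

Our model is that of Wilder and Welle [2025], which Lee et al. [2026] extend to priority queues. Learning dual prices from a sample, and certifying them by complementary slackness, goes back to online allocation [Devanur and Hayes 2009]. Teng and Wang [2026] use pseudo-dimension to learn prices for $J$ resources from $\tilde O(J/\epsilon^2)$ samples. Our Proposition 2 follows the same pattern. Multiplicative weights gives a logarithmic dependence on the number of constraints in online stochastic convex programming [Agrawal and Devanur 2015], and dual methods are also used for fair post-processing [Xian and Zhao 2024; Chzhen et al. 2025]. These results are stated for given constraint levels and allow some loss in the objective. In our bound for a single point, the $\log J$ rate is the familiar one. What that bound adds is zero loss, whatever the scale of the objective.

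Simultaneous guarantees have been studied in other models. Viviano and Bradic [2020] estimate a fairness frontier over a prescribed policy class of bounded VC dimension. Hu et al. [2023] construct predictors that can be post-processed for many constrained tasks. Wang [2026] treats all linear preferences at once in multi-objective reinforcement learning. In our problem, both the policies and the covariate space are unrestricted, and the constraint levels vary. We are not aware of an earlier minimax rate for it.

Several of our tools are borrowed. The algorithm combines the constraint aggregation of Plotkin et al. [1995] with constraint sampling in the spirit of Clarkson [1995], analyzed by Maurey's empirical method [Pisier 1981]. Our dimension is the shattering dimension of a symmetric convex hull, whose geometry was developed by Mendelson and Vershynin [2003] and Mendelson and Schechtman [2004]. The expression $\epsilon^{-2}\log(1+J\epsilon^2)$ also arises by inverting the discrepancy bound of Spencer [1985]. Finally, one proof approximates sign patterns at several scales. Related approximations for partial concept classes appear in Alon et al. [2026] and Zou [2026].

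## 3 Methods

### 3.1 Constrained optimization problem and learning goal

Covariates $X\in\mathcal X$ follow an unknown distribution $\mathbb P$. Fix $0<\gamma<1/2$ and let $I=[\gamma,1-\gamma]$. A policy is a measurable map $p:\mathcal X\to I$ giving the probability of treatment. The analyst specifies variance proxies $a_0,a_1>0$, and constraint functions $g_j:I\times\mathcal X\to[-1,1]$ that are convex and 1-Lipschitz in the first argument. We assume only that $\mathbb E[a_0(X)+a_1(X)]<\infty$. Write
$$f(t,x)=\frac{a_1(x)}{t}+\frac{a_0(x)}{1-t},\qquad F(p)=\mathbb E f(p(X),X),\qquad G_j(p)=\mathbb E g_j(p(X),X).$$
The objective $F$ is the part of the efficiency bound that depends on the policy. For a *target* $c\in[-1,1]^J$, let
$$V(c)=\inf\{F(p):G(p)\le c\}.$$
The target is *feasible* if some policy satisfies $G(p)\le c$. A policy is *valid* for $c$ if
$$F(p)\le V(c)\qquad\text{and}\qquad G_j(p)\le c_j+\epsilon\quad\text{for all }j.\tag{2}$$
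Wilder and Welle use the same tolerance in the constraints, and also allow $F(p)\le V(c)+\epsilon$.

A *menu* is a set of targets. A procedure *learns* a menu from $n$ iid draws of $X$ if, for every $\mathbb P$, with probability at least $1-\delta$, it returns policies that are valid for all feasible targets in the menu simultaneously. The *frontier* is the menu $[-1,1]^J$. Throughout, $\epsilon,\delta\in(0,1/2]$.

### 3.2 Computing policies

For $\lambda\ge0$, define the Lagrangian policy
$$p_\lambda(x)=\operatorname*{argmin}_{t\in I}\ \{f(t,x)+\lambda\cdot g(t,x)\}.$$
The minimizer is unique by strict convexity, and $p_0$ is the unconstrained optimum. Let $\widehat G$ be the sample version of $G$.

The algorithm rests on two observations. First, a Lagrangian policy that slightly overspends its weighted constraint has variance at most $V(c)$, so the objective never has to be estimated. Second, averages of policies with only $O(1/\epsilon^2)$ nonzero dual variables can reach every target. Such policies form a small class.

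**Algorithm 1.** Given the sample and a target $c$, set $\eta=\epsilon/5$, $s=\lceil36/\eta^2\rceil$ and $T=\lceil8\log(2J)/\eta^2\rceil$. For $k=1,\dots,T$:

1. Form the probability vector $w_k$ with $w_{k,j}\propto\exp\big(\frac\eta4\sum_{l<k}(\widehat G_j(\pi_l)-c_j)\big)$.
2. Draw $s$ constraints independently from $w_k$, and let $\tilde w$ be their vector of relative frequencies.
3. Let $\varphi(\Lambda)=\tilde w\cdot(\widehat G(p_{\Lambda\tilde w})-c)$. If $\varphi(0)\le2\eta$, set $\Lambda=0$. Otherwise find $\Lambda>0$ with $\varphi(\Lambda)\in[\eta,2\eta]$ by doubling and bisection.
4. If $w_k\cdot(\widehat G(p_{\Lambda\tilde w})-c)\le3\eta$, set $\pi_k=p_{\Lambda\tilde w}$. Otherwise return to step 2.

Output $\widehat p_c=\frac1T\sum_k\pi_k$.

We will show that, on a single event of high probability, step 4 accepts with probability at least $1/2$ and every completed run for a feasible target is valid. Each target thus costs at most $2T$ one-dimensional searches in expectation. The output can be evaluated for each arriving individual separately.

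### 3.3 Finite-sample guarantees

We begin with general convex constraints and then specialize to linear ones. Define
$$D=\frac{\log(1+J\epsilon^2)}{\epsilon^2}\le J.$$
All constants implied in the propositions are universal.

**Proposition 1.**

*(a) Algorithm 1 learns the frontier from $n=O\big((D+\log(1/\delta))/\epsilon^2\big)$ samples.*

*(b) Any menu of $M$ targets can be learned from $n=O\big(\log(JM/\delta)/\epsilon^2\big)$ samples.*

*(c) Let $J\ge4$, $1\le M\le\infty$, $\gamma\le1/4$, $\epsilon\le2^{-14}$ and $\delta\le1/8$. There are $J$ linear constraints and a menu of at most $M$ targets for which every procedure needs*
$$n=\Omega\left(\frac{\min\{\log(JM),D\}+\log(1/\delta)}{\epsilon^2}\right).$$
*This holds with $a_0=a_1=1$, and even if the requirement on $F$ in (2) is dropped.*

The three parts determine the minimax sample complexity for every menu size. The case $M=1$ is the problem of Wilder and Welle, and $M=\infty$ gives the rate in the abstract. Replacing $g_j$ by $(1+g_j)/2$ transfers the lower bound to their normalization $g_j\in[0,1]$.

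When $J\le1/\epsilon^2$, their own estimator attains the optimal rate for the frontier once its target is shifted.

**Proposition 2.** *With $n=O\big((J+\log(1/\delta))/\epsilon^2\big)$ samples, the following holds with probability at least $1-\delta$ for all feasible $c$. The dual of the sample problem with constraint levels $c_j+2\epsilon/3$ has a maximizer, and $p_{\widehat\lambda}$ is valid for $c$ for every maximizer $\widehat\lambda$.*

Counting constraints is pessimistic when they overlap heavily. Consider linear constraints $\mathbb E[g(X)p(X)]\le c_g$, indexed by a possibly infinite family $\mathcal G$ of functions $\mathcal X\to[-1,1]$. Let $\dim_\rho(\mathcal G)$ be the supremum of those $k$ for which some points $x_1,\dots,x_k$ satisfy
$$\sup_{g\in\mathcal G}\Big|\sum_{i}v_ig(x_i)\Big|\ge\rho\|v\|_1\qquad\text{for all }v\in\mathbb R^k.\tag{3}$$
This counts the types of individuals whose treatment rates the constraints can specify separately. It is the shattering dimension of the closed symmetric convex hull of $\mathcal G$ (see Mendelson and Schechtman [2004], Corollary 3.2).

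**Proposition 3.** *There is a universal $\kappa_0>0$ such that, for every $\mathcal G$, the frontier can be learned from*
$$n=O\left(\frac{\dim_{\kappa_0\epsilon}(\mathcal G)+\log(1/\delta)}{\epsilon^2}\right)$$
*samples. Conversely, suppose that $\mathcal G=-\mathcal G$ contains the constant $1$, that $\dim_{128\epsilon}(\mathcal G)\ge2$, and that $\gamma,\epsilon,\delta$ are as in Proposition 1(c). Then, for every choice of $a_0,a_1$, every procedure that learns the frontier needs*
$$n=\Omega\left(\frac{\dim_{128\epsilon}(\mathcal G)+\log(1/\delta)}{\epsilon^2}\right).$$

The two bounds differ only by constants, in front and in the scale of the dimension. No logarithmic factor separates them.

### 3.4 Exact feasibility and subgroup estimands

Some constraints allow no violation. The reciprocal form of $f$ lets us exchange the violation for a small *relative* increase in variance.

**Proposition 4.** *Suppose the learned frontier is valid, and some policy satisfies $G_j\le c_j-\zeta$ for all $j$, where $\zeta>\epsilon$. Then the policy $p$ learned for the target $c-\epsilon\mathbf 1$ satisfies $G(p)\le c$ and $F(p)\le V(c)/(1-\epsilon/\zeta)$.*

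When the estimand is a subgroup effect, the variance proxies vanish outside the subgroup, so $a_{\min}=0$ and (1) is uninformative. Adding $\xi>0$ to both proxies changes $F$ by at most $2\xi/\gamma$ and leaves our sample sizes unchanged. Our upper bounds therefore cover subgroup effects with an arbitrarily small loss in the objective.

## 4 Results for specific constraints

**Budget and targeting.** The basic design problem has a budget and a floor on $\mathbb E[p(X)u(X)]$, where $u\in[0,1]$ measures need. By Proposition 2, $O(\log(1/\delta)/\epsilon^2)$ samples suffice for all budgets and all floors at once. This holds for every distribution of $u$. The explicit bound of Wilder and Welle for linear constraints carries a factor $\gamma^{-4}$ and needs a small ball condition on $(u(X),1)$, which degenerates as $u$ approaches a constant.

**Quotas by risk.** Suppose $u$ has range $[0,1]$ and we place two-sided quotas on every tail, so $\mathcal G=\{\pm1\{u\ge t\}:t\in[0,1]\}$. For $k$ distinct scores, each $v_i$ is a difference of two tail sums, so (3) holds with $\rho=1/(2k)$. Alternating signs show that it fails for $\rho>1/k$, and it always fails with tied scores. Hence $\dim_\rho=\Theta(1/\rho)$, and the frontier costs $\Theta(\epsilon^{-3})$ samples at fixed confidence.

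**Balance on smooth functions.** Let $\mathcal G$ contain all 1-Lipschitz maps $[0,1]^r\to[-1,1]$. For $\rho\le1$, condition (3) holds exactly when the points are pairwise at least $2\rho$ apart. Necessity follows by taking $v=(1,-1)$ on a pair. Sufficiency follows by extending the values $\rho\operatorname{sign}v_i$ to a Lipschitz function. For fixed $r$ and confidence, the frontier therefore costs $\Theta(\epsilon^{-r-2})$ samples.

## 5 Discussion

The data needed to learn these designs can be bounded in terms of the constraints alone. Large shadow prices, small treatment probabilities and severe heteroskedasticity do not enter the rates. The number of choices offered to the policymaker does enter: the cost grows with the logarithm of the menu size until it saturates at $D/\epsilon^2$. An agency that will deploy only one design can choose its target on part of the data and apply Proposition 1(b) to the rest.

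Two limitations remain. The procedure behind Proposition 3 uses covering nets, and we do not claim that it is computationally efficient. Also, the lower bounds use two-sided constraints, so particular one-sided families may be easier.

## A Proofs

We write $C$ for a universal constant that may change between lines. Primes on $f$ and $g$ denote right derivatives in $t$, and $\operatorname{clip}$ denotes projection onto $[-1,1]$. As is customary, we take measurability of suprema for granted. We use the following published facts.

**(F1) Rademacher averages** [Wainwright 2019, Chapters 2, 4 and 5]. Let $R_n(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\frac1n\sum_i\xi_ia(X_i)$, with independent uniform signs $\xi_i$, for a class bounded by a universal constant.

- With probability $1-\delta$, all sample means in the class are within $2R_n+C\sqrt{\log(2/\delta)/n}$ of their expectations.
- Composing with 1-Lipschitz maps, which may depend on $X_i$, does not increase $R_n$ (contraction).
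- Indicators of VC dimension $r$ have $R_n\le C\sqrt{r/n}$.
- A class of $N$ functions with second moments at most $\tau^2$ has $R_n\le C\big(\tau\sqrt{\log N/n}+\log N/n\big)$.
- With $N(\mathcal A,\tau)$ the supremum over probability measures $\nu$ of the $L_2(\nu)$ covering number, a class bounded by 1 has $R_n\le C\eta+Cn^{-1/2}\int_\eta^1\sqrt{\log N(\mathcal A,\tau)}\,d\tau$.

**(F2) Hedge** [Cesa-Bianchi and Lugosi 2006, Theorem 2.2]. Let $y_k\in[-2,2]^N$ and $w_{k,j}\propto\exp(\frac\eta4\sum_{l<k}y_{l,j})$. If $T\ge8\log N/\eta^2$, then $\max_j\frac1T\sum_{k\le T}y_{k,j}\le\frac1T\sum_{k\le T}w_k\cdot y_k+\eta$.

**(F3) Entropy** [Mendelson and Vershynin 2003, Theorem 1]. Let $\operatorname{fat}_\rho(\mathcal A)$ be the largest number of points on which $\mathcal A$ realizes every sign pattern with margin $\rho$ around some fixed levels. For a universal $\kappa>0$, every class bounded by 1 satisfies $\log N(\mathcal A,\tau)\le C\operatorname{fat}_{\kappa\tau}(\mathcal A)\log(2/\tau)$ for $0<\tau<1$.

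**(F4) Norm comparison** [Györfi et al. 2002, Theorem 11.2]. Let $\mathcal A$ be bounded by 2, and let $\mathbb P_n$ be the empirical measure. With probability at least $1-3N(\mathcal A,\tau)e^{-n\tau^2/C}$, every $a\in\mathcal A$ satisfies $\|a\|_{L_2(\mathbb P)}\le2\|a\|_{L_2(\mathbb P_n)}+C\tau$.

**(F5) Testing** [Tsybakov 2009, Chapter 2]. Suppose $N$ distributions have pairwise KL divergence at most $L$. A test based on $n$ samples has average success probability at most $(nL+\log2)/\log N$. When $N=2$, its two error probabilities sum to at least $\frac12e^{-nL}$.

We also use weak duality. If $G(q)\le c$, then pointwise optimality of $p_\lambda$ gives
$$F(p_\lambda)+\lambda\cdot(G(p_\lambda)-c)\le F(q).\tag{4}$$

We start with the upper bound for the frontier.

**Lemma 1.** *Let $r=\min\{s,J\}$ and $n\ge C\big(r\log(eJ/r)+\log(1/\delta)\big)/\eta^2$. With probability at least $1-\delta$, we have $\|\widehat G(p_\lambda)-G(p_\lambda)\|_\infty\le\eta$ for all $\lambda\ge0$ with at most $s$ nonzero entries.*

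*Proof.* By strict convexity,
$$p_\lambda(x)=\gamma+\int_I1\{f'(t,x)+\lambda\cdot g'(t,x)<0\}\,dt.$$
Fix a support of size $r$. For each $t$, the integrands indicate the negativity sets of functions in a vector space of dimension at most $r+1$. They therefore have VC dimension at most $r+1$.

Moving the supremum inside the integral shows that these policies have $R_n\le C\sqrt{r/n}$. By contraction, so do the functions $g_j(p_\lambda(\cdot),\cdot)$, for each $j$. Apply (F1) with a union bound over supports and constraints, using $\log\big(J\binom Jr\big)\le2r\log(eJ/r)$. ∎

**Lemma 2.** *Fix the sample. If $\tilde w$ is the vector of relative frequencies of $s$ draws from $w$, then*
$$\mathbb E\sup_p\big|(w-\tilde w)\cdot(\widehat G(p)-c)\big|\le3/\sqrt s,$$
*where the supremum is over all policies.*

*Proof.* Write $g(p,x)=g(\gamma,x)+\int_\gamma^pg'(t,x)\,dt$. The supremum is then at most
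$$\big|(w-\tilde w)\cdot(\widehat G(\gamma)-c)\big|+\frac1n\sum_i\int_I\big|(w-\tilde w)\cdot g'(t,X_i)\big|\,dt.$$
For any fixed vector $y$, a variance calculation gives $\mathbb E|(w-\tilde w)\cdot y|\le\|y\|_\infty/\sqrt s$. The two terms thus contribute at most $2/\sqrt s$ and $1/\sqrt s$. ∎

**Proof of Proposition 1(a).** Since $s=\Theta(\epsilon^{-2})$, considering $J\le s$ and $J>s$ separately gives $r\log(eJ/r)\le Cs\log(1+J/s)\le CD$. Condition on the event of Lemma 1, which does not involve $c$. Fix any feasible $c$ and any $q$ with $G(q)\le c$.

The function $\varphi$ is continuous because the minimizer defining $p_\lambda$ is unique. By (4) and $F\ge0$, we have $\varphi(\Lambda)\le\eta+F(q)/\Lambda$. Hence step 3 succeeds. By Lemma 2 and Markov's inequality, the supremum in that lemma is at most $\eta$ with probability at least $1/2$, and in that case step 4 accepts. There are finitely many possible $\tilde w$, so enumerating them also gives a deterministic version that terminates for every feasible $c$.

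Each $\pi_k$ has either $\Lambda=0$ or $\tilde w\cdot(G(\pi_k)-c)\ge\varphi(\Lambda)-\eta\ge0$. In both cases (4) gives $F(\pi_k)\le F(q)$. Convexity, followed by an infimum over $q$, gives $F(\widehat p_c)\le V(c)$.

Finally, (F2) and step 4 give $\frac1T\sum_k\widehat G_j(\pi_k)\le c_j+4\eta$. Lemma 1 and convexity of $g_j$ then give $G_j(\widehat p_c)\le c_j+5\eta=c_j+\epsilon$. ∎

**Proof of Proposition 2.** Apply Lemma 1 with $s=J$ and $\eta=\epsilon/3$. As above, $\inf_pw\cdot(\widehat G(p)-c)\le\eta$ for every probability vector $w$. By the minimax theorem, some policy has $\widehat G_j(p)\le c_j+\eta$ for all $j$. The sample problem at levels $c_j+2\eta$ is therefore strictly feasible, and its dual has a maximizer.

For any maximizer $\widehat\lambda$, strict convexity implies that $p_{\widehat\lambda}$ solves the sample problem. Hence $\widehat G_j(p_{\widehat\lambda})\le c_j+2\eta$, with equality whenever $\widehat\lambda_j>0$. Lemma 1 gives $G_j(p_{\widehat\lambda})\le c_j+\epsilon$ and $\widehat\lambda\cdot(G(p_{\widehat\lambda})-c)\ge0$. Now apply (4). ∎

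Next we treat finite menus. Uniform convergence is too expensive here, so we first estimate the scale of the dual variables.

**Proof of Proposition 1(b).** By a union bound it suffices to treat one feasible target. Let $\eta=\epsilon/17$, and take three independent samples of size $n\ge C\log(J/\delta)/\eta^2$. We condition on a bounded number of events below. Each fails with probability at most $CJe^{-n\eta^2/C}$.

Append a constraint $g_0=0$, $c_0=0$, and put $U(p)=\max_{0\le j\le J}(G_j(p)-c_j)\ge0$. Let $\bar f(t,x)=f(t,x)-f(p_0(x),x)\ge0$ and $\bar F(p)=F(p)-F(p_0)$. For $\mu\ge0$, define
$$\psi(\mu)=\inf_p\{\mu\bar F(p)+U(p)\},\qquad\chi(\mu)=2\psi(\mu)-\psi(2\mu).$$
As an infimum of nondecreasing affine functions, $\psi$ is concave, nondecreasing and continuous on $[0,\infty)$. Hence $\chi$ is continuous and nondecreasing.

Both functions tend to $U(p_0)$ as $\mu\to\infty$. Indeed, $\psi\le U(p_0)$, and for each $j$,
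$$\psi(\mu)\ge\mathbb E\min_t\{\mu\bar f(t,X)+g_j(t,X)\}-c_j\longrightarrow G_j(p_0)-c_j.$$
The same statements hold for the versions $\widehat U,\widehat\psi,\widehat\chi$ computed on the first sample. Feasibility gives $\chi(0)=0$. By Hoeffding's inequality at one feasible policy and at $p_0$, we may assume that $\widehat\chi(0)\le\eta$ and $|\widehat U(p_0)-U(p_0)|\le\eta$.

*Concentration at a fixed $\mu>0$.* Let $w^*$ maximize $\mathbb E\min_t\{\mu\bar f(t,X)+w\cdot(g(t,X)-c)\}$ over probability vectors $w$, and put $p^*=p_{w^*/\mu}$. By Danskin's theorem and dominated convergence, the gradient at $w^*$ is $G(p^*)-c$. Optimality of $w^*$ therefore gives $w^*\cdot(G(p^*)-c)=U(p^*)$, and so $\psi(\mu)=\mu\bar F(p^*)+U(p^*)$.

Comparison with $p_0$ shows that $0\le\mu\bar f(p^*(x),x)\le1$. Let $A$ be the sample mean of this function. Pointwise optimality of $p^*$ gives
$$A+w^*\cdot(\widehat G(p^*)-c)\le\widehat\psi(\mu)\le A+\widehat U(p^*).$$
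Hoeffding's inequality for $A$ and each $\widehat G_j(p^*)$ now yields $|\widehat\psi(\mu)-\psi(\mu)|\le\eta$. Applying this also at $2\mu$ gives $|\widehat\chi(\mu)-\chi(\mu)|\le3\eta$.

*Choosing the scale.* If $\widehat U(p_0)\le9\eta$, output $p_0$, which is valid. Otherwise choose $\widehat\mu>0$ with $\widehat\chi(\widehat\mu)=9\eta$.

In this case $U(p_0)>8\eta$, so $\chi(\mu_-)=5\eta$ at some nonrandom $\mu_->0$. Concentration at $\mu_-$ gives $\widehat\chi(\mu_-)\le8\eta$, hence $\widehat\mu>\mu_-$. Likewise, either $\chi<13\eta$ everywhere, or $\chi(\mu_+)=13\eta$ at some nonrandom $\mu_+$ and $\widehat\mu<\mu_+$. Thus $5\eta\le\chi(\widehat\mu)\le13\eta$.

*Solving at that scale.* For each $\mu\in\{\widehat\mu,2\widehat\mu\}$, run Hedge with accuracy $\eta/3$ through the second sample, using gains $g(p_{w_k/\mu}(X_k),X_k)-c$. Let $\pi^\mu$ be the average of the policies $p_{w_k/\mu}$. Since $w_k$ is independent of $X_k$, (F2), Azuma's inequality and convexity give
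$$U(\pi^\mu)\le\frac1n\sum_kw_k\cdot(G(p_{w_k/\mu})-c)+\eta.$$
Pointwise optimality gives $\mu\bar F(p_{w/\mu})+w\cdot(G(p_{w/\mu})-c)\le\psi(\mu)$ for every probability vector $w$. Therefore
$$\mu\bar F(\pi^\mu)+U(\pi^\mu)\le\psi(\mu)+\eta.\tag{5}$$
Write $\pi_1=\pi^{\widehat\mu}$ and $\pi_2=\pi^{2\widehat\mu}$. The identity $U=2(\widehat\mu\bar F+U)-(2\widehat\mu\bar F+U)$, together with (5) and the definition of $\psi$, gives
$$U(\pi_1)\le\chi(\widehat\mu)+2\eta\le15\eta,\qquad U(\pi_2)\ge\chi(\widehat\mu)-\eta\ge4\eta.$$

*Mixing.* Estimate both violations within $\eta$ on the third sample. Some convex combination of the two estimates, with weights $\alpha$ and $1-\alpha$, lies in $[3\eta,16\eta]$. Output $p=\alpha\pi_1+(1-\alpha)\pi_2$. Then $\bar U=\alpha U(\pi_1)+(1-\alpha)U(\pi_2)$ lies in $[2\eta,17\eta]$, so $U(p)\le\epsilon$.

If $G(q)\le c$, then $\psi(\mu)\le\mu\bar F(q)$. Using (5) and $U\ge0$, we get
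$$F(\pi_i)-F(q)\le\frac{2\eta-U(\pi_i)}{2\widehat\mu}\qquad(i=1,2).$$
Hence $F(p)-F(q)\le(2\eta-\bar U)/(2\widehat\mu)\le0$. ∎

We now turn to lower bounds. In Lemmas 3–5 we assume $\gamma\le1/4$, $\epsilon\le2^{-14}$ and $\delta\le1/8$, and we put $\beta=128\epsilon\le1/128$. Call a policy *nearly feasible* if it meets all constraints within $\epsilon$. The lower bounds use only this part of validity.

**Lemma 3.** *Suppose $\mathcal G=-\mathcal G$ contains $1$, and $2\le k\le\dim_\beta(\mathcal G)$. Some menu of at most $2^k$ targets requires $\Omega(k/\epsilon^2)$ samples. Some single target requires $\Omega(\log(1/\delta)/\epsilon^2)$ samples.*

*Proof.* Condition (3) passes to subsets, so we may assume $k=2l$ and take points $x_1,\dots,x_k$ satisfying it with $\rho=\beta$. For each sign vector $\theta$ with $\theta_{l+i}=-\theta_i$, define
$$\mathbb P_\theta(x_i)=\frac{1+\beta\theta_i}{k},\qquad b_i^\theta=\frac12+\frac{\theta_i}8,\qquad c_g^\theta=\frac1k\sum_ig(x_i)b_i^\theta.$$
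Every target $c^\theta$ is feasible under every $\mathbb P_{\theta'}$, using $q(x_i)=b_i^\theta/(1+\beta\theta_i')\in[1/4,3/4]$.

Suppose $\theta$ and $\theta'$ differ in at least $k/4$ places. We claim that no policy $p$ is nearly feasible for $c^\theta$ under both $\mathbb P_\theta$ and $\mathbb P_{\theta'}$.

Assume $p$ is nearly feasible under $\mathbb P_\theta$, and apply (3) to $v_i=\big((1+\beta\theta_i)p(x_i)-b_i^\theta\big)/k$. Symmetry of $\mathcal G$ gives $\|v\|_1\le\epsilon/\beta$, so
$$\frac1k\sum_i|p(x_i)-b_i^\theta|\le\frac\epsilon\beta+\beta\le\frac1{64}.$$
Since $\frac1k\sum_i(\theta_i-\theta_i')b_i^\theta\ge1/16$, it follows that
$$\mathbb E_\theta p-\mathbb E_{\theta'}p=\frac\beta k\sum_i(\theta_i-\theta'_i)p(x_i)\ge\beta\Big(\frac1{16}-\frac2{64}\Big)=4\epsilon.$$
The constraints $g=\pm1$ permit a difference of at most $2\epsilon$. This proves the claim.

By the Varshamov–Gilbert bound, there are at least $e^{l/8}$ such sign vectors at pairwise distance at least $k/4$. Take their targets as the menu. By the claim, a collection of outputs can be nearly feasible under at most one of the corresponding distributions. A successful procedure therefore identifies $\theta$.

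Pairwise KL divergences are bounded by the $\chi^2$ divergences, which are at most $4\beta^2/(1-\beta)\le5\beta^2$. So (F5) gives $n=\Omega(k/\epsilon^2)$ when $k$ exceeds a universal constant.

For the single target $c^\theta$, apply the claim to $\theta'=-\theta$. Then (F5) gives $2\delta\ge\frac12e^{-5n\beta^2}$, so $n=\Omega(\log(1/\delta)/\epsilon^2)$. This also covers bounded $k$. ∎

**Lemma 4.** *For $J\ge4$, there is a symmetric family of at most $J$ functions that contains $1$ and has $\dim_\beta\ge\max\{2,D/C\}$.*

*Proof.* The four sign functions on two points have $\dim_1=2$. Since $D\le J$, this handles $J<130$. Otherwise set
$$m=\Big\lfloor\min\Big\{\frac1{16\beta^2},\frac J{130}\Big\}\Big\rfloor\ge1,\qquad r=\Big\lfloor\log_2\frac J{65m}\Big\rfloor\ge1.$$
We use the standard random embedding of $\ell_2$ into $\ell_1$. Let $A$ have $N=64m$ independent uniform rows $A_i\in\{\pm1\}^m$. Khintchine's inequality gives $\mathbb E|A_i\cdot y|\ge\|y\|_2/2$. Symmetrization and contraction give
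$$\mathbb E\sup_{\|y\|_2=1}\Big(\mathbb E|A_1\cdot y|-\frac1N\|Ay\|_1\Big)\le2\sqrt{m/N}=\frac14.$$
So we may fix $A$ with $\frac1N\|Ay\|_1\ge\|y\|_2/4\ge\|y\|_1/(4\sqrt m)\ge\beta\|y\|_1$ for all $y$.

On $\mathcal X=[m]\times[r]$, take the constants $\pm1$ and the functions $(a,l)\mapsto A_{ia}\sigma_l$, for $i\in[N]$ and $\sigma\in\{\pm1\}^r$. There are at most $65m2^r\le J$ functions. For $v$ with columns $v_l\in\mathbb R^m$, the supremum in (3) is at least
$$\max_i\sum_l|A_i\cdot v_l|\ge\sum_l\frac1N\|Av_l\|_1\ge\beta\|v\|_1.$$
Thus $\dim_\beta\ge mr$. If $J\epsilon^2\le1$, then $m\ge J/C\ge D/C$. Otherwise $\epsilon^{-2}/C\le m\le\epsilon^{-2}/65$, so $r\ge\max\{1,\lfloor\log_2(J\epsilon^2)\rfloor\}$ and again $mr\ge D/C$. ∎

**Lemma 5.** *For $J$ above a universal constant, some single target with at most $J$ linear constraints requires $\Omega(\log J/\epsilon^2)$ samples.*

*Proof.* Let $m=\lfloor J/2\rfloor-1$ and $\mathcal X=\{\pm1\}^m$. Require $\mathbb Ep=1/2$ and $\mathbb E[x_ip]=0$ for each coordinate $i$, writing each equality as two inequalities. Let $\mathbb P_j$ have density $1+\beta x_j$ with respect to the uniform law $\mathbb P_0$. The policy $1/(2+2\beta x_j)$ is feasible under $\mathbb P_j$.

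If $p$ is nearly feasible under both $\mathbb P_j$ and $\mathbb P_k$, with $k\ne j$, then
$$2\epsilon\ge\mathbb E_j[x_jp]-\mathbb E_k[x_jp]=\beta\big(\mathbb E_0p-\mathbb E_0[x_jx_kp]\big).$$
Since $\mathbb E_0p\ge1/2-\epsilon-\beta$, this gives $\mathbb E_0[x_jx_kp]\ge1/4$. For fixed $j$, Bessel's inequality allows at most 16 such $k$.

Any output is therefore nearly feasible under at most 17 of the distributions. Guessing uniformly among them identifies the true one with probability at least $(1-\delta)/17$. Pairwise divergences are again at most $5\beta^2$, so (F5) proves the lemma. ∎

**Proof of Proposition 1(c).** Apply Lemma 3 to the family of Lemma 4. It gives the lower bound $\Omega(\log(1/\delta)/\epsilon^2)$ for a single target. When $M\ge4$, taking $k=\min\{\dim_\beta,\lfloor\log_2M\rfloor\}$ also gives $\Omega(\min\{\log M,D\}/\epsilon^2)$. Lemma 5 gives $\Omega(\log J/\epsilon^2)$. Bounded values of $M$ or $J$ are covered by the first bound, and constraints can be repeated to obtain exactly $J$. Since $\min\{\log(JM),D\}\le\log J+\min\{\log M,D\}$, the hardest of the three instances proves the claim. ∎

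**Proof of Proposition 3.** The lower bound is Lemma 3. For the upper bound, we construct a class of small Rademacher complexity that contains an approximate minimizer of every Lagrangian.

Let $\eta=2^{-K}$, with $K$ chosen below, and put $m=2\dim_{\kappa\eta}(\mathcal G)+1$. Take two independent samples of size $n\ge C(m+\log(1/\delta))/\eta^2$. On $I\times\mathcal X$, let $Q=\mathrm{Unif}(I)\times\mathbb P$ and $Q_n=\mathrm{Unif}(I)\times\mathbb P_n$, where $\mathbb P_n$ refers to the first sample. The derivatives of the Lagrangians form the class
$$\mathcal Z=\{z(t,x)=h(x)+\mu f'(t,x):\ h\in\operatorname{conv}\mathcal G,\ \mu\ge0\}.$$

*Step 1: $\operatorname{fat}_{\kappa\eta}(\mathcal Z)\le m$.* Suppose $m+1$ points $(t_i,x_i)$ are shattered with margin $\rho=\kappa\eta$. Let $v$ be orthogonal to $(f'(t_i,x_i))_i$. Subtracting the functions that realize the sign pattern of $v$ and its opposite shows that $v$ satisfies the inequality in (3).

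Split the points into two halves of size $\dim_\rho(\mathcal G)+1$. Each half supports a vector that violates the inequality. The supports are disjoint, so every nontrivial linear combination of these two vectors also violates it. Some such combination is orthogonal to $(f'(t_i,x_i))_i$, a contradiction.

*Step 2: nets at each scale.* For $k=1,\dots,K$, set
$$r_k=2^k\eta,\qquad\tau_k=2^{-3k/4},\qquad z_k=\operatorname{clip}(z/r_k),\qquad\mathcal Z_k=\{z_k:z\in\mathcal Z\}.$$
Clipping does not increase the shattering dimension, and $\tau_kr_k\ge\eta$. So Step 1 and (F3) give $\log N(\mathcal Z_k,\tau_k)\le Cmk$. Choose a $2\tau_k$-net of this size inside $\mathcal Z_k$ for $L_2(Q_n)$. For each $z$, let $\phi_k$ be a nearest net element to $z_k$.

Apply (F4) to the functions $x\mapsto\|\phi(\cdot,x)-\tilde\phi(\cdot,x)\|_{L_2(\mathrm{Unif}(I))}$, for $\phi,\tilde\phi\in\mathcal Z_k$. By the triangle inequality, their covering number at radius $2\tau_k$ is at most $e^{Cmk}$. Since $\tau_k^2/\eta^2\ge2^{k/2}$, the failure probabilities sum to at most $\delta/2$ when the constant in $n$ is large enough.

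Condition on a first sample for which none of these failures occurs. Then $\|\phi_k-z_k\|_{L_2(Q)}\le C\tau_k$ for all $z$ and $k$. Hence the sets $B_k=\{|\phi_k-z_k|>1/8\}$ satisfy $Q(B_k)\le C\tau_k^2$.

*Step 3: approximating the sign of $z$.* Put $\sigma_0=1$. Let $\sigma_k=\operatorname{sign}\phi_k$ where $|\phi_k|>1/2$, and $\sigma_k=\sigma_{k-1}$ elsewhere.

For $k\ge2$, we have $\sigma_k=\sigma_{k-1}$ outside $B_k\cup B_{k-1}$. Indeed, at such a point $\phi_k>1/2$ implies successively $z_k>3/8$, $z_{k-1}>3/4$ and $\phi_{k-1}>5/8$. The negative case is symmetric. This has two consequences:

- (i) $Q(\sigma_k\ne\sigma_{k-1})\le C\tau_k^2$ for all $k\ge1$, the case $k=1$ being trivial.
- (ii) Where $|z|\ge r_k$, we have $\sigma_K=\operatorname{sign}z$ outside $B_k\cup\dots\cup B_K$, a set of measure at most $C\tau_k^2$.

For $z=h+\mu f'$ with $\mu>0$, define
$$\sigma=\operatorname{clip}\big(\sigma_K+2\cdot1\{\mu f'>1\}-2\cdot1\{\mu f'<-1\}\big),\qquad\pi_{h,\mu}(x)=\gamma+\int_I1\{\sigma(t,x)=-1\}\,dt.$$
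Where $\mu|f'|>1$, we have $\sigma=\operatorname{sign}f'=\operatorname{sign}z$. Elsewhere $\sigma=\sigma_K$ and $|z|\le2=2r_K$. So (ii) gives
$$\mathbb E_Q\big[|z|\,1\{\sigma z<0\}\big]\le r_1+C\sum_kr_k\tau_k^2\le C\eta.$$
Since $z(\cdot,x)$ is increasing, an initial interval minimizes its integral among sets of a given length. For any policy $q$ and any $x$, therefore,
$$\int_\gamma^{\pi_{h,\mu}(x)}z\,dt\le\int_{\sigma=-1}z\,dt=\int_{z<0}z\,dt+\int_{\sigma z<0}|z|\,dt\le\int_\gamma^{q(x)}z\,dt+\int_{\sigma z<0}|z|\,dt.$$
Taking expectations yields
$$\mu F(\pi_{h,\mu})+\mathbb E[h\pi_{h,\mu}]\le\mu F(q)+\mathbb E[hq]+C\eta.\tag{6}$$
Also, $\pi_{h,\mu}\to p_0$ pointwise as $\mu\to\infty$, because $f'(\cdot,x)$ has at most one zero.

*Step 4: uniform convergence.* The increment $\sigma_k-\sigma_{k-1}$ is determined by $\phi_1,\dots,\phi_k$, so it ranges over at most $e^{Cmk^2}$ functions. By (i) and (F1), under $Q$,
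$$R_n(\{\sigma_K\})\le C\sum_{k=1}^K\Big(\tau_kk\sqrt{\frac mn}+\frac{mk^2}n\Big)\le C(\eta+\eta^2K^3)\le C\eta.$$
The two indicators in the definition of $\sigma$ range over nested families, which have VC dimension at most one. Contraction thus gives $R_n(\{\sigma\})\le C\eta$. By Jensen's inequality in $t$, the class $\Pi=\{\pi_{h,\mu}\}$ has $R_n(\Pi)\le C\eta$ under $\mathbb P$.

Step 1, (F3) and the entropy integral in (F1) give $R_n(\mathcal G)\le C\eta$. Writing $g\pi=\big((g+\pi)^2-(g-\pi)^2\big)/4$ and contracting bounds the Rademacher average of the products by $C\eta$ as well. Let $\widehat{\mathbb E}$ denote the mean over the second sample. With probability at least $1-\delta/2$,
$$\big|\widehat{\mathbb E}[h\pi]-\mathbb E[h\pi]\big|\le C\eta\qquad\text{for all }h\in\operatorname{conv}\mathcal G,\ \pi\in\operatorname{conv}(\Pi\cup\{p_0\}).\tag{7}$$
Here we extended from $\mathcal G$ and $\Pi$ by pointwise limits and bilinearity.

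Let $\omega=C\eta$ bound the errors in both (6) and (7), and choose $K$ so that $\epsilon/16<\omega\le\epsilon/8$. Then $\eta=\Theta(\epsilon)$, which gives the stated sample size. Neither of the events on which we conditioned involves a target.

*Step 5: reaching a target.* Fix a feasible $c$ and any policy $q$ that satisfies it. For a finitely supported probability vector $w$ on $\mathcal G$, let $h=\sum_gw_gg$ and
$$y(\mu)=\widehat{\mathbb E}[h\pi_{h,\mu}]-w\cdot c\in[-2,2].$$
By (6) and (7),
$$F(\pi_{h,\mu})-F(q)\le\frac{2\omega-y(\mu)}\mu.\tag{8}$$
In particular, $y(\mu)\le5\omega$ for all small $\mu$.

We construct a response $\pi_w$ with $F(\pi_w)\le V(c)$ and $\widehat{\mathbb E}[h\pi_w]-w\cdot c\le5\omega$. If $p_0$ meets the second condition, use it. Otherwise $y(\mu)>5\omega$ for all large $\mu$, so some integer power $\mu$ of $1+\omega$ satisfies
$$y_1:=y\big(\mu/(1+\omega)\big)\le5\omega<y(\mu)=:y_2.$$
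Mix the two corresponding policies with weights $\alpha$ and $1-\alpha$, chosen so that $\alpha y_1+(1-\alpha)y_2=5\omega$. By (8) and convexity,
$$\mu\big(F(\pi_w)-F(q)\big)\le2\omega-5\omega+\alpha\omega(2\omega-y_1)\le0,$$
since $2\omega-y_1\le3$. The construction does not use $q$, so $F(\pi_w)\le V(c)$.

Finally, associate with each $g$ the vector consisting of $c_g$ and the values of $g$ on the second sample. Choose a finite $\mathcal G_0\subseteq\mathcal G$ whose vectors form an $\omega/2$-net of these in the supremum norm. Run Hedge on $\mathcal G_0$ with accuracy $\omega$ against the responses $\pi_w$, and output their average $p$.

By convexity, $F(p)\le V(c)$. By (F2), the sample violations of $p$ are at most $6\omega$ on $\mathcal G_0$, hence at most $7\omega$ on $\mathcal G$. By (7), its population violations are at most $8\omega\le\epsilon$. ∎

**Proof of Proposition 4.** Let $p^\circ$ be the policy with slack $\zeta$, and let $\alpha=\epsilon/\zeta$. For any $q$ with $G(q)\le c$, convexity shows that $\tilde q=(1-\alpha)q+\alpha p^\circ$ satisfies the target $c-\epsilon\mathbf 1$. Moreover, $\tilde q\ge(1-\alpha)q$ and $1-\tilde q\ge(1-\alpha)(1-q)$, so $F(\tilde q)\le F(q)/(1-\alpha)$. Thus $V(c-\epsilon\mathbf 1)\le V(c)/(1-\alpha)$, and validity at $c-\epsilon\mathbf 1$ gives both claims. ∎
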